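# A One-Inequality Proof of Linear Convergence for Gradient Projection Iterative Sketch

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the linear convergence theorem of Tang, Golbabaee and Davies for Gradient Projection Iterative Sketch (GPIS). The known proof combines three separate results: a contraction estimate for the inner loop, an error bound for the Classical Sketch, and an error bound for the Iterative Hessian Sketch. We write the two sketched updates and the unsketched update as one map with a vector parameter. All three results are then cases of one inequality for this map. The argument also halves the error floor of the initialization loop and applies unchanged to regularized least-squares.

## 1. Introduction

Constrained Least-Squares (LS) problems in learning and imaging often have so many observations that a pass over the data is the dominant cost. Randomization can lower this cost in two ways. Stochastic gradient methods such as SVRG (Johnson & Zhang, 2013) sample afresh at every step. Sketching methods compress the data and then work on the compressed problem.

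GPIS (Tang et al., 2017a) is of the second kind. It runs projected gradient descent on one Classical Sketch (Drineas et al., 2011; Pilanci & Wainwright, 2015), and then on a sequence of Iterative Hessian Sketches (Pilanci & Wainwright, 2016). Its main theorem, Theorem 1 of that paper, gives linear convergence although no sketched problem is solved exactly. This paper simplifies the proof of that theorem.

### 1.1. Main Contributions

- **One map for three algorithms.** The Classical Sketch step, the Hessian Sketch step and the unsketched step differ only in one vector, which we call the *anchor*.

- **One inequality for three estimates.** We compare two values of this map. Equal anchors give the inner-loop contraction, and two fixed points give both sketching bounds. The only outside fact used is the first-order optimality condition on a convex set.

- **A slightly stronger theorem.** The error floor $2\rho_0\|e\|_2$ becomes $\rho_0\|e\|_2$, which is sharp. Any positive step size is allowed, and the projection may be replaced by a proximal operator.

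### 1.2. Background

Let $A\in\mathbb R^{n\times d}$ and $y\in\mathbb R^n$. Let $\mathcal K\subseteq\mathbb R^d$ be nonempty, closed and convex, with Euclidean projection $\mathcal P_{\mathcal K}$. Put

$$x^\star\in\arg\min_{x\in\mathcal K}\tfrac12\|Ax-y\|_2^2,\qquad e=y-Ax^\star,\qquad \|v\|_A=\|Av\|_2 .$$

For sketching matrices $S^t\in\mathbb R^{m\times n}$, the Classical Sketch and the Hessian Sketch at a point $x_0^t$ have the objectives

$$f_0(x)=\tfrac12\|S^0(Ax-y)\|_2^2,$$

$$f_t(x)=\tfrac12\|S^tA(x-x_0^t)\|_2^2+m\,x^TA^T(Ax_0^t-y)\qquad(t\ge1).$$

Tang et al. (2017a) join three estimates by the triangle inequality.

1. The inner iterates contract towards the minimizer of $f_t$. They derive this with the cone-projection tools of Oymak et al. (2015).
2. The minimizer of $f_0$ is near $x^\star$. This is quoted from Pilanci & Wainwright (2015).
3. The minimizer of $f_t$, $t\ge1$, is near $x^\star$. This is quoted from Pilanci & Wainwright (2016), who analyze a one-shot Hessian sketch and apply it to a shifted problem.

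The first estimate also has a textbook proof by nonexpansiveness (Garrigos & Gower, 2023, Theorem 11.5). Using it gives the shortest earlier route we know, which still needs three separate arguments. Related later analyses prove different statements. Tang et al. (2017b) treat only the initialization loop, with a different error floor. Wang & Xu (2018) and Cormode & Dickens (2019) solve the sketched programs exactly.

Our tools are classical. Treating a constrained problem as a fixed point of a projected map goes back at least to Lions & Stampacchia (1967), and Dafermos (1988) used it to study dependence on a parameter. The projection inequality we use is firm nonexpansiveness (Bauschke & Combettes, 2017). For two fixed points it amounts to adding two optimality conditions, as Pilanci & Wainwright (2016) do. Our contribution is the common parametrization that makes the three estimates one.

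## 2. Gradient Projection Iterative Sketch

### 2.1. The Algorithm

GPIS starts at $x_0^0=0$. For $t=0,1,\dots,N$ it draws $S^t$ and runs

$$x_{i+1}^t=\mathcal P_{\mathcal K}\big(x_i^t-\eta_t\nabla f_t(x_i^t)\big)\quad(0\le i<k_t),\qquad x_0^{t+1}=x_{k_t}^t .$$

The loop $t=0$ may be skipped. The variant Acc-GPIS runs FISTA (Beck & Teboulle, 2009) in each inner loop instead.

### 2.2. The Anchored Update

For a sketch $S$ and a step size $\eta>0$, set

$$M=I-\eta A^TS^TSA,\qquad E=\tfrac1mS^TS-I .$$

For a point $x\in\mathbb R^d$ and an anchor $b\in\mathbb R^n$, define

$$T(x,b)=\mathcal P_{\mathcal K}\big(Mx+\eta m\,A^T(y+Eb)\big).\tag{1}$$

Three anchors matter. In each row below, inserting the second column into (1) gives the third.

| Anchor $b$ | $m(y+Eb)$ | $T(x,b)$ |
|---|---|---|
| $y$ | $S^TSy$ | $\mathcal P_{\mathcal K}(x-\eta\nabla f_0(x))$ |
| $Ax_0^t$ | $S^TSAx_0^t+m(y-Ax_0^t)$ | $\mathcal P_{\mathcal K}(x-\eta\nabla f_t(x))$, $t\ge1$ |
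| $Ax$ | $S^TSAx+m(y-Ax)$ | $\mathcal P_{\mathcal K}(x-\eta m\,A^T(Ax-y))$ |

Thus loop $t$ iterates $T(\cdot,b_t)$ with $S=S^t$, $\eta=\eta_t$ and

$$b_0=y,\qquad b_t=Ax_0^t\quad(t\ge1).$$

In the last row the sketch cancels, as the sampling error of SVRG does at its snapshot point.

## 3. Convergence Analysis

### 3.1. General Theory

**Definition 1.** $L$ and $\mu$ are the largest and smallest eigenvalues of $A^TA$.

**Definition 2.** Let $\mathcal C$ be the closed cone generated by $\mathcal K-x^\star$. Let $z_t$ be a unit vector with $b_t-Ax^\star=\|b_t-Ax^\star\|_2\,z_t$. With $M_t$ and $E_t$ formed from $S^t$ and $\eta_t$, put

$$\alpha_t=\|M_t\|_2,\qquad 
\rho_t=\frac{\max\big\{0,\ \sup_{v\in A\mathcal C,\ \|v\|_2=1}v^TE_tz_t\big\}}{\inf_{v\in A\mathcal C,\ \|v\|_2=1}\frac1m\|S^tv\|_2^2}.$$

We assume the denominator is positive, so that $\rho_t$ is defined.

These are the factors of Tang et al. (2017a), with two conventions made explicit. Their unspecified fixed unit vector $z$ is taken to be $z_t$, and a negative numerator is replaced by zero. Section 3.2 shows that the theorem fails if $z$ is arbitrary or $\rho_t$ may be negative.

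Taking absolute values in the numerator, as Pilanci and Wainwright do, or maximizing over $z$, can only increase $\rho_t$. Our theorem therefore covers those readings too. The vector $z_t$ is determined before $S^t$ is drawn, so for independent sketches any tail bound for a fixed $z$ applies to $\rho_t$ by conditioning.

**Definition 3.** $x_\star^t$ is any minimizer of $f_t$ over $\mathcal K$.

When $\mu>0$ a minimizer exists, because the positive denominator above makes $f_t$ grow quadratically on $\mathcal K$.

**Theorem 1** (Linear convergence of GPIS). *Let $\mu>0$. For any fixed step sizes $\eta_t>0$, and in particular for $\eta_t\le1/\|S^tA\|_2^2$, the initialization loop satisfies*

$$\|x_0^1-x^\star\|_A\le\alpha_0^{k_0}\sqrt{\frac L\mu}\,\|x_0^0-x_\star^0\|_A+\rho_0\|e\|_2 .\tag{2}$$

*For $N\ge1$ and any $x_0^1$, the later loops satisfy*

$$\|x_0^{N+1}-x^\star\|_A\le\Big(\prod_{t=1}^N\rho_t^\star\Big)\|x_0^1-x^\star\|_A,\qquad 
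\rho_t^\star=\alpha_t^{k_t}(1+\rho_t)\sqrt{\frac L\mu}+\rho_t .\tag{3}$$

The proof is in Section 5.1. Bound (3) is the original one. The original form of (2) has $2\rho_0$ in place of $\rho_0$. (For the exactly solved, unconstrained sketch, the constant 1 is familiar from the normal equations; see Drineas et al., 2011.) When $\eta_t\le1/\|S^tA\|_2^2$, we have $\alpha_t<1$ exactly when $S^tA$ has full column rank.

The proof also covers the regularized problem $\min_x\frac12\|Ax-y\|_2^2+h(x)$, with $h$ proper, closed and convex, which Tang et al. (2017a) left for future work. Replace $\mathcal P_{\mathcal K}$ by $\operatorname{prox}_{\eta_tmh}$, let $x_\star^t$ minimize $f_t+mh$, and let $\mathcal C$ be generated by $\operatorname{dom}h-x^\star$. The proof uses only that minimizers are fixed points and that the operator is firmly nonexpansive, and both hold for proximal operators (Bauschke & Combettes, 2017). For regularized iterative sketching with exact solves, see Yang & Li (2023).

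Tang et al. (2017a) also state sublinear bounds for $\mu\ge0$, their Theorems 2 and 3, using $R=\max_t\|x_\star^t-x^\star\|_2^2$. With that constant the bounds are false, as Example 2 shows. For completeness we record a corrected version. Put

$$R=2\max_t\|x_0^t-x_\star^t\|_2^2,\qquad 
\sigma_t=\frac{\sup_{\|Ax\|_2=1}\|S^tAx\|_2^2}{\inf_{\|Ax\|_2=1}\|S^tAx\|_2^2}.$$

Let $c_k=1/(2k)$ for GPIS and $c_k=2/(k+1)^2$ for Acc-GPIS. Let $\beta=1$ for the fixed step $1/\|S^tA\|_2^2$. Let $\beta=\gamma_u$ for a backtracking line search that starts each loop from at least this step and only ever divides it by $\gamma_u>1$.

**Theorem 2** (GPIS and Acc-GPIS when $\mu\ge0$). *Suppose that $x^\star$ and the $x_\star^t$ exist and that the $\sigma_t$ are finite. Then*

$$\|x_0^1-x^\star\|_A\le\sqrt{c_{k_0}\beta L\sigma_0R}+\rho_0\|e\|_2 .$$

*If $k_t=k$ and $\rho_t<1$ for $1\le t\le N$, then, with maxima over these $t$,*

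$$\|x_0^{N+1}-x^\star\|_A\le\Big(\prod_{t=1}^N\rho_t\Big)\|x_0^1-x^\star\|_A+\frac{\max_t\sqrt{\sigma_t}}{1-\max_t\rho_t}\sqrt{c_k\beta LR}.$$

Here too our inequality replaces both sketching theorems. The inner-loop rates are still quoted from Beck & Teboulle (2009), and we claim no simplification of those.

### 3.2. Explicit Examples

The theorems are deterministic, so they can be tested on a single sketch. For $0<a<1$ and $s\ge0$, take

$$A=\begin{pmatrix}1&0\\0&a\\0&0\\0&0\end{pmatrix},\qquad 
S^t=\sqrt2\begin{pmatrix}1&0&s&0\\0&1&0&0\end{pmatrix},\qquad 
\eta_t=\frac1{\|S^tA\|_2^2}=\frac12 .$$

Then $m=2$, $\sqrt{L/\mu}=1/a$, $M_t=\operatorname{diag}(0,1-a^2)$ and $\alpha_t=1-a^2$. The denominator of $\rho_t$ is 1.

**Example 1** (The factor $\rho_0$). Let $s>0$, $\mathcal K=\mathbb R^2$ and $y=(0,0,1,0)^T$. Then $x^\star=0$, $z_0=e=y$ and $E_0z_0=(s,0,s^2-1,0)^T$, so $\rho_0=s$. For every $k_0\ge1$ we get $x_0^1=(s,0)^T$, whose error is exactly $\rho_0\|e\|_2$. Letting $k_0\to\infty$ shows that the last term of (2) is sharp.

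The same data explain the conventions in Definition 2. The unrelated vector $z=(0,0,0,1)^T$ would give $\rho_0=0$, and hence a false bound for large $k_0$. If instead $\mathcal K$ is the ray $\{(c,0)^T:c\le0\}$, then $x^\star=x_\star^0=x_0^0=0$ and the supremum in $\rho_0$ equals $-s$. Without the positive part, the bound would be negative.

**Example 2** (The factor $\sqrt{L/\mu}$ and the constant $R$). Let $s=0$, $\mathcal K=\{(p,q)^T:p+q\ge-1\}$ and $y=(-1,-a-1/a,0,0)^T$. Then $x^\star=(0,-1)^T$, since $A^T(Ax^\star-y)=(1,1)^T$ is an inward normal there. Also $A^TE_t=0$, so $\rho_t=0$ and $x_\star^t=x^\star$ for all $t$. With $k_0=1$,

$$x_0^1-x^\star=\mathcal P_{\mathcal K}\big((-1,-1-a^2)^T\big)-x^\star=\frac{\alpha_0}2(-1,1)^T .$$

The error is at least $\alpha_0/2$, and the right side of (2) equals $\alpha_0$. So the factor $\sqrt{L/\mu}$ cannot be reduced by more than a factor 2. Moreover $\max_t\|x_\star^t-x^\star\|_2^2=0$, so the sublinear bounds with the original $R$ would assert that this error is zero. The same holds for Acc-GPIS, whose first step is identical.

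## 4. Conclusions

Both phases of GPIS iterate one map, and the LS solution is a fixed point of that map at the anchor $Ax^\star$. Firm nonexpansiveness controls the dependence of the map on the point and on the anchor together. The first gives the optimization error and the second gives the sketching error, so the linear convergence theorem needs no separate theory of either sketch.

## References

Bauschke, H. H. and Combettes, P. L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

Beck, A. and Teboulle, M. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2(1):183–202, 2009.

Cormode, G. and Dickens, C. Iterative Hessian sketch in input sparsity time. arXiv:1910.14166, 2019.

Dafermos, S. Sensitivity analysis in variational inequalities. *Math. Oper. Res.*, 13(3):421–434, 1988.

Drineas, P., Mahoney, M. W., Muthukrishnan, S. and Sarlós, T. Faster least squares approximation. *Numer. Math.*, 117(2):219–249, 2011.

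Garrigos, G. and Gower, R. M. Handbook of convergence theorems for (stochastic) gradient methods. arXiv:2301.11235, 2023.

Johnson, R. and Zhang, T. Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*, 315–323, 2013.

Lions, J.-L. and Stampacchia, G. Variational inequalities. *Comm. Pure Appl. Math.*, 20:493–519, 1967.

Oymak, S., Recht, B. and Soltanolkotabi, M. Sharp time–data tradeoffs for linear inverse problems. arXiv:1507.04793, 2015.

Pilanci, M. and Wainwright, M. J. Randomized sketches of convex programs with sharp guarantees. *IEEE Trans. Inf. Theory*, 61(9):5096–5115, 2015.

Pilanci, M. and Wainwright, M. J. Iterative Hessian sketch: Fast and accurate solution approximation for constrained least-squares. *J. Mach. Learn. Res.*, 17(53):1–38, 2016.

Tang, J., Golbabaee, M. and Davies, M. E. Gradient projection iterative sketch for large-scale constrained least-squares. *ICML*, PMLR 70:3377–3386, 2017a. arXiv:1609.09419.

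Tang, J., Golbabaee, M. and Davies, M. E. Exploiting the structure via sketched gradient algorithms. arXiv:1705.05348, 2017b.

Wang, D. and Xu, J. Large scale constrained linear regression revisited: Faster algorithms via preconditioning. *AAAI*, 2018. arXiv:1802.03337.

Yang, Y. and Li, P. Sketching for convex and nonconvex regularized least squares with sharp guarantees. arXiv:2311.01806, 2023.

## 5. Supplementary Materials

### 5.1. The Proof for Theorem 1

Recall that $p\in\mathcal K$ minimizes a differentiable convex function $\varphi$ over $\mathcal K$ if and only if $\nabla\varphi(p)^T(q-p)\ge0$ for all $q\in\mathcal K$. In particular, $p=\mathcal P_{\mathcal K}(w)$ if and only if $(p-w)^T(q-p)\ge0$ for all $q\in\mathcal K$. Comparing the two conditions shows that a minimizer is fixed by its projected gradient step. Adding the conditions for $p=\mathcal P_{\mathcal K}(w)$ and $p'=\mathcal P_{\mathcal K}(w')$, each tested at the other point, gives firm nonexpansiveness: $\|p-p'\|_2^2\le(p-p')^T(w-w')$.

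*Proof.* Fix a loop $t\ge0$, and let $T,M,E,S,\eta$ refer to it. By (1) and firm nonexpansiveness, any difference $u=T(x,b)-T(x',b')$ satisfies

$$\boxed{\ \|u\|_2^2\le u^TM(x-x')+\eta m\,(Au)^TE(b-b').\ }\tag{4}$$

Since minimizers are fixed points, the table in Section 2.2 gives $T(x_\star^t,b_t)=x_\star^t$ and $T(x^\star,Ax^\star)=x^\star$.

*Equal anchors.* Apply (4) to $(x_i^t,b_t)$ and $(x_\star^t,b_t)$. The last term vanishes, so $\|x_{i+1}^t-x_\star^t\|_2\le\alpha_t\|x_i^t-x_\star^t\|_2$. Iterating and changing norms gives

$$\|x_0^{t+1}-x_\star^t\|_A\le\alpha_t^{k_t}\sqrt{L/\mu}\,\|x_0^t-x_\star^t\|_A .\tag{5}$$

*Two fixed points.* Apply (4) to $(x_\star^t,b_t)$ and $(x^\star,Ax^\star)$. Now $u=x_\star^t-x^\star\in\mathcal C$, and the first term on the right is $u^TMu=\|u\|_2^2-\eta\|SAu\|_2^2$. What remains of (4) is

$$\tfrac1m\|SAu\|_2^2\le(Au)^TEz_t\;\|b_t-Ax^\star\|_2 .$$

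The left side is at least $\|Au\|_2^2$ times the denominator of $\rho_t$, and $(Au)^TEz_t$ is at most $\|Au\|_2$ times its numerator. Hence

$$\|x_\star^t-x^\star\|_A\le\rho_t\|b_t-Ax^\star\|_2 ,\tag{6}$$

which also holds when $Au=0$, since $\rho_t\ge0$.

Add (5) and (6) to bound $\|x_0^{t+1}-x^\star\|_A$. For $t=0$ we have $b_0-Ax^\star=e$, and the sum is (2). For $t\ge1$ we have $\|b_t-Ax^\star\|_2=\|x_0^t-x^\star\|_A$, so (6) also gives $\|x_0^t-x_\star^t\|_A\le(1+\rho_t)\|x_0^t-x^\star\|_A$. The sum is then at most $\rho_t^\star\|x_0^t-x^\star\|_A$, and (3) follows by induction. $\square$

### 5.2. The Proof for Theorem 2

We use the following result of Beck & Teboulle (2009, Theorems 3.1 and 4.4, with Remark 2.1). Let $\varphi$ be convex with $\Lambda$-Lipschitz gradient, and let $\hat x$ minimize it over $\mathcal K$. Then $k$ steps of projected gradient descent, or of FISTA, from $x_0$ give

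$$\varphi(x_k)-\varphi(\hat x)\le c_k\beta\Lambda\|x_0-\hat x\|_2^2 .$$

Here $c_k$ is as in Section 3.1, $\beta=1$ for the step $1/\Lambda$, and $\beta=\gamma_u$ for backtracking by the factor $\gamma_u$ from a step of at least $1/\Lambda$.

*Proof.* Expand the quadratic $f_t$ at $x_\star^t$, use the optimality of that point, and apply the quoted result with $\Lambda=\|S^tA\|_2^2$:

$$\|S^tA(x_0^{t+1}-x_\star^t)\|_2^2\le2\big(f_t(x_0^{t+1})-f_t(x_\star^t)\big)\le c_{k_t}\beta\|S^tA\|_2^2\,R .$$

Since $\|S^tA\|_2^2\le L\sup_{\|Ax\|_2=1}\|S^tAx\|_2^2$, this gives $\|x_0^{t+1}-x_\star^t\|_A^2\le c_{k_t}\beta L\sigma_tR$. The derivation of (6) used neither $\mu>0$ nor the inner iterates. Therefore

$$\|x_0^{t+1}-x^\star\|_A\le\sqrt{c_{k_t}\beta L\sigma_tR}+\rho_t\|b_t-Ax^\star\|_2 .$$

The case $t=0$ is the first claim. Iterating over $t=1,\dots,N$ and summing the geometric series gives the second. $\square$
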